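\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}

\newcommand{\kendall}{\text{Kendall}}
\newcommand{\pos}{\text{pos}}
\newcommand{\fadj}{f_{\text{adj}}}
\newcommand{\fmaj}{f_{\text{maj}}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\mb}{{\mathcal B}}
\newcommand{\mc}{{\mathcal C}}
\newcommand{\mf}{{\mathcal F}}
\newcommand{\ml}{{\mathcal L}}
\newcommand{\mm}{{\mathcal M}}
\newcommand{\ra}{\rightarrow}

\begin{document}
\title{How Many Rankings Reveal a Cyclic Truth?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the variant of the Condorcet model considered by Azari Soufiani, Parkes, and Xia, in which the ground truth over $m$ alternatives may contain cycles but every vote is a linear order. We determine how many votes are needed to learn the truth, for every fixed dispersion $\varphi$. Under the uniform prior, getting $51\%$ of the pairs right takes $e^{\Theta(\sqrt m)}$ votes, and so does getting $99\%$ right. Getting all of them right has a sharp threshold at $\varphi^{-(1+o(1))\sqrt{2m\ln m}}$ votes, and takes $\Theta(\varphi^{-m}/m)$ votes in the worst case. All these bounds are attained by one polynomial-time rule, which compares two alternatives using only the votes that rank them adjacently. Ordinary pairwise majority is right on only a $1/2+o(1)$ fraction of the pairs, however many agents vote. In contrast, when the truth has a top alternative, the rule of Azari Soufiani et al.\ finds it from a number of votes that does not depend on $m$.
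\end{abstract}

\section{Introduction}

In Condorcet's approach to voting~\citep{Condorcet,Young}, every pair of alternatives has an objectively correct comparison, and each agent gets it right with a probability greater than one half. Majority then recovers the truth quickly. With $m$ alternatives, a constant number of agents get $99\%$ of the pairs right, and $\Theta(\log m)$ agents get all of them right. This holds even if the truth contains cycles, as it may when the alternatives are teams or strategies and the question is which beats which.

Most protocols, however, ask each agent for a ranking. Azari Soufiani, Parkes, and Xia~\citep{APX} considered a model $\mm_\varphi^2$ for this situation. The truth is an arbitrary tournament $W$, and a vote is a linear order $V$ whose probability is proportional to $\varphi^{\kendall(V,W)}$. Equivalently, an agent makes Condorcet's independent comparisons, and starts over until they are transitive. Azari Soufiani et al.\ put the uniform prior on $W$ and derived a polynomial-time rule $f_B^2$ for choosing a winner.

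In this model the truth may be something that no agent is allowed to report. This raises the following question: {\em Can a cyclic truth be learned from rankings, and how many rankings does it take?}

We show that it can always be learned. Given that a vote ranks two alternatives adjacently, it orders them correctly with probability exactly $1/(1+\varphi)$. So we can decide each pair by a majority among the votes in which it is adjacent. We call this rule {\em adjacent majority}.

Our main results determine the number of votes that adjacent majority needs, and show that no rule does substantially better. Write the number of votes as $n=\varphi^{-x\sqrt m}$, and let the truth be drawn from the uniform prior. The best rule is asymptotically no better than guessing if and only if $x\ra0$, and it gets almost all pairs right if and only if $x\ra\infty$. In the latter case the fraction of wrong pairs is $e^{-(1+o(1))x^2}$, until the errors disappear at $x=(1+o(1))\sqrt{2\ln m}$. In particular, more accurate agents (smaller $\varphi$) need {\em more} votes. The reason is that almost every alternative gets stuck in one part of the ranking, so that almost all pairs are decided unanimously, in a way that is nearly unrelated to their true comparison. Table~\ref{tab:comp} lists the bounds.

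The results also quantify the distinction between estimating a parameter and making a decision, which motivated~\citep{APX}. If the truth has a top alternative, then $f_B^2$ finds it from $O(1)$ votes. Yet in the worst case, it takes exponentially many votes to tell whether there is a top alternative at all.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|cl|}
\hline
Goal & Votes may be cyclic & \multicolumn{2}{c|}{Votes are linear orders}\\
\hline
Top alternative, if there is one & $O(\log m)$ & $O(1)$ & (Theorem~\ref{thm:top})\\
$51\%$ or $99\%$ of pairs, uniform prior & $O(1)$ & $e^{\Theta(\sqrt m)}$ & (Corollary~\ref{cor:main})\\
All pairs, uniform prior & $\Theta(\log m)$ & $\varphi^{-(1+o(1))\sqrt{2m\ln m}}$ & (Corollary~\ref{cor:main})\\
All pairs, worst case & $\Theta(\log m)$ & $\Theta(\varphi^{-m}/m)$ & (Theorem~\ref{thm:worst})\\
\hline
\end{tabular}
\caption{\small Number of votes needed when the truth is a tournament and $\varphi$ is fixed. The middle column follows from standard binomial tail bounds.\label{tab:comp}}
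\end{table}

\medskip
{\noindent\bf Related work.} The asymptotic analysis in~\citep{APX} fixes $m$ and compares the winners of three rules as $n\ra\infty$. Elkind and Shah~\citep{ES} and Xia~\citep{Xia} also studied the choice of winners when the truth may be cyclic. The closest results on sample complexity are logarithmic. Caragiannis, Procaccia, and Shah~\citep{CPS} proved that $\Theta(\log m)$ votes are necessary and sufficient in the Mallows model, where both the truth and the votes are linear orders. Huang, Sun, and Yang~\citep{HSY} recover a possibly cyclic truth from $O(\log m)$ noisy comparison graphs, which need not be transitive. Kunisky, Spielman, and Yu~\citep{KSY} studied the reverse of our problem, in which a hidden ranking is observed through a tournament. Conditioning pairwise comparisons on transitivity goes back to Babington Smith~\citep{Smith} and Mallows~\citep{Mallows}, and Cantwell and Moore~\citep{CM} analyzed such distributions by belief propagation. We know of no earlier bounds for recovering a cyclic truth from linear orders in this model.

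For a random truth, the distribution of a vote is a spin glass on rankings, so our problem is analogous to learning the Sherrington--Kirkpatrick model~\citep{GM,CK}. For $m$ spins with couplings of size $J/\sqrt m$, Chandrasekaran and Klivans~\citep{CK} showed that $e^{O(J^2+J\sqrt{\log m})}\text{poly}(m)$ samples suffice. Like us, they remove one variable and use the independence of its couplings from the rest. Our couplings have constant size. This corresponds to $J=\Theta(\sqrt m)$, where a bound of that form gives only $e^{O(m)}$. Lemma~\ref{lem:cavity} is the step that avoids this loss.

Several of our tools adapt known ideas. Adjacent majority is a pseudo-likelihood estimator in the sense of Besag~\citep{Besag}; see Mukherjee~\citep{Mukherjee} for pseudo-likelihood on permutations. Comparing normalization factors before and after adding variables is the cavity method~\citep{ASS}. Using a small random field and convexity to rule out coexistence is in the spirit of Aizenman and Wehr~\citep{AW}. Lemma~\ref{lem:flip} is the usual argument of Le Cam and Assouad~\citep{Yu}.

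\section{Preliminaries}

Let $\mc$ be a set of $m\ge3$ alternatives. Let $\mb(\mc)$ denote the set of tournaments over $\mc$, and let $\ml(\mc)\subseteq\mb(\mc)$ denote the set of linear orders. For a tournament $W$, we write $W_{ab}=1$ if $a\succ_W b$ and $W_{ab}=-1$ if $b\succ_W a$. The {\em row} of $a$ is $W_a=(W_{ab})_{b\ne a}$, and $a$ is the {\em top alternative} if its row is the all-ones vector $\one$. We write $W-a$ for $W$ with $a$ removed. The position of $a$ in a linear order $V$ is $\pos_V(a)\in\{1,\ldots,m\}$. The number of pairs on which $V$ and $W$ disagree is $\kendall(V,W)$, and we let
$$H_W(V)=\sum_{\{a,b\}}W_{ab}V_{ab}=\binom m2-2\,\kendall(V,W).$$

We fix $0<\varphi<1$ and define $\beta>0$ by $\varphi=e^{-2\beta}$. The letter $C$ denotes a positive constant that depends only on $\varphi$ and may change from line to line. An event holds {\em a.a.s.}\ if its probability tends to $1$ as $m\ra\infty$.

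\begin{dfn}[Condorcet model with linear votes]
In $\mm_\varphi^2$ the parameter is a tournament $W\in\mb(\mc)$. A profile $P$ consists of $n$ independent votes from $\ml(\mc)$, each with distribution
$$\Pr(V|W)=e^{\beta H_W(V)}/Z(W)\ \propto\ \varphi^{\kendall(V,W)},\qquad Z(W)=\sum_{V\in\ml(\mc)}e^{\beta H_W(V)}.$$
We write $\langle\cdot\rangle_W$ for the expectation over one vote $V$ given $W$.
\end{dfn}

Let $w_P(a,b)=\sum_{V\in P}V_{ab}$. The rule $f_B^2$ of~\citep[Theorem~5]{APX} selects the alternatives $a$ that minimize $\prod_{b\neq a}(1+\varphi^{w_P(a,b)})$. {\em Pairwise majority}, denoted by $\fmaj$, orients each pair by the sign of $w_P(a,b)$ and breaks ties by a fair coin.

We note that $Z(W)$ depends on $W$. The posterior in~\citep{APX} is computed with the normalization factor of Condorcet's original model, which sums over $\mb(\mc)$ and is constant. For the probabilities of the linear orders to add up to one, the factor must be $Z(W)$. We therefore treat $f_B^2$ as the rule given by the above formula.

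We use two known results.

$\bullet$ {\em Bounded differences}~\citep{McDiarmid}. Let $g$ be a function of $N$ independent uniform signs that changes by at most $2\ell$ when one sign is flipped. Then $\E e^{t(g-\E g)}\le e^{t^2\ell^2N/2}$ for all real $t$. In particular, $\text{Var}(g)\le\ell^2N$ and $\Pr(g\ge\E g+u)\le e^{-u^2/(2\ell^2N)}$ for $u\ge0$.

$\bullet$ {\em Ranking a random tournament}~\citep{Vega}. If $W$ is uniform on $\mb(\mc)$, then a.a.s.\ $\max_VH_W(V)\le Cm^{3/2}$.

By bounded differences, this maximum has standard deviation at most $m$. Hence, for all $m$,
\begin{equation}\label{equ:vega}
\E\max_VH_W(V)\le Cm^{3/2},\qquad\text{and by symmetry}\qquad \E\langle W_{ab}V_{ab}\rangle_W\le C/\sqrt m\quad\text{for all }a\ne b.
\end{equation}

\section{Our Framework}

We use the decision-theoretic framework of~\citep{APX}, with tournaments as decisions.

\begin{dfn}
The decision space is $\mb(\mc)$, and the loss is the fraction of wrong pairs, $L(W,D)=\kendall(W,D)/\binom m2$. For a possibly randomized rule $f$, let $\rho(f)=\E L(W,f(P))$, where $W$ is uniform on $\mb(\mc)$ and $P$ is generated from $\mm_\varphi^2$ given $W$. Let $\rho^*=\min_f\rho(f)$ be the risk of the Bayesian estimator.
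\end{dfn}

Guessing shows that $\rho^*\le1/2$. Since a rule may ignore votes, $\rho^*$ is non-increasing in $n$.

\begin{dfn}
{\em Adjacent majority}, denoted by $\fadj$, orients each pair $\{a,b\}$ according to the majority of the votes in which $a$ and $b$ are adjacent. Ties, including the case of no such votes, are broken by a fair coin.
\end{dfn}

The rule does not use $\varphi$ and takes $O(nm+m^2)$ operations. The next two lemmas reduce upper and lower bounds to estimates on two functions of $W$:
$$\alpha_{ab}=\Pr(a\text{ and }b\text{ are adjacent}\,|\,W),\qquad \gamma_{ab}=\min\{\Pr(a\succ b|W),\Pr(b\succ a|W)\}.$$
Let $\kappa=1-2\sqrt\varphi/(1+\varphi)>0$ and $\delta_{ab}=\min\{1,n\gamma_{ab}/\varphi^2\}$.

\begin{lemma}\label{lem:adj}
For any $W$ and any pair $\{a,b\}$, $\Pr(\fadj(P)_{ab}\ne W_{ab}\,|\,W)\le\frac12e^{-\kappa n\alpha_{ab}}$.
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_{ab}$. Swapping adjacent alternatives changes only one comparison. So each vote counts for the truth, counts against it, or is ignored, with probabilities $\frac{\alpha}{1+\varphi}$, $\frac{\varphi\alpha}{1+\varphi}$, and $1-\alpha$. Let $\pi$ be the resulting distribution on sequences $s\in\{1,-1,0\}^n$. The error probability is $\frac12\sum_s\min\{\pi(s),\pi(-s)\}\le\frac12\sum_s\sqrt{\pi(s)\pi(-s)}=\frac12(1-\kappa\alpha)^n$.
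\end{proof}

\begin{lemma}\label{lem:flip}
Reversing $W_{ab}$ changes the distribution of $P$ by at most $\delta_{ab}$ in total variation. Consequently, let $W$ be uniform, let $W_{-ab}$ denote its comparisons other than $\{a,b\}$, and let $g\in[-1,1]$ be a possibly randomized function of $(P,W_{-ab})$. Then
$$\big|\E[W_{ab}\,g\mid W_{-ab}]\big|\le\E[\delta_{ab}\mid W_{-ab}].$$
\end{lemma}
\begin{proof}
The reversal does not change the distribution of a vote conditional on $V_{ab}$. It multiplies each weight $e^{\beta H_W(V)}$ by $\varphi^{\pm1}$, so the orientation that had probability $\gamma_{ab}$ now has probability at most $\gamma_{ab}/\varphi^2$. The distance is thus at most $\gamma_{ab}/\varphi^2$ for one vote, and at most $\delta_{ab}$ for $n$ votes. The left-hand side of the second claim is half the absolute difference between the expectations of $g$ under the two values of $W_{ab}$. This is at most the total variation distance, which is bounded by each of the two values of $\delta_{ab}$.
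\end{proof}

\section{Worst-Case Sample Complexity}

In this section, we compare choosing the top alternative with recovering the whole truth, without a prior. A linear order over $N$ alternatives has {\em slots} $0,\ldots,N$ into which another alternative can be inserted, where slot $k$ has $k$ alternatives above it.

\begin{thm}\label{thm:top}
For any $m$ and any $W$ with a top alternative $c$, $\Pr(f_B^2(P)\ne\{c\}\,|\,W)\le Ce^{-n/C}$.
\end{thm}
\begin{proof}
Let $p_b=\Pr(b\succ c|W)$. Given the order of the other alternatives, $c$ is in slot $k$ with probability proportional to $\varphi^k$. Hence $\sum_bp_b\le\varphi/(1-\varphi)$. In a vote with $b\succ c$, exchanging $b$ and $c$ lowers the distance to $W$ by at least one. Hence $p_b\le\varphi/(1+\varphi)$.

Fix $q$ with $\varphi/(1+\varphi)<q<1/2$, and let $N_b$ be the number of votes with $b\succ c$. By Hoeffding's inequality,
$$\Pr(N_b\ge qn)\le\E[N_b1_{N_b\ge qn}]=np_b\Pr(\text{Bin}(n-1,p_b)\ge qn-1)\le Cp_be^{-n/C}.$$
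So except with probability $Ce^{-n/C}$, we have $N_b<qn$ for all $b$. Assume this.

The rule minimizes $\Pi(a)=\prod_{b\ne a}\frac{1+\varphi^{w_P(a,b)}}{1+\varphi^n}$, in which every factor is at least $1$. For $a\ne c$, the factor $b=c$ gives $\Pi(a)\ge2/(1+\varphi)>1$. In $\Pi(c)$ the factors with $N_b=0$ equal $1$, so $\ln\Pi(c)\le\varphi^{(1-2q)n}\sum_bN_b$. As $\E\sum_bN_b\le Cn$, Markov's inequality shows that this bound reaches $\ln\frac2{1+\varphi}$ with probability at most $Ce^{-n/C}$.
\end{proof}

\begin{thm}\label{thm:worst}
For any $W$, $\Pr(\fadj(P)\ne W\,|\,W)\le C\varphi^{-m}/(mn)$. On the other hand, there are a linear order and a tournament without a top alternative whose profiles are within total variation distance $Cnm\varphi^m$.
\end{thm}
\begin{proof}
Fix $a,b$, and condition on the order of the other $N=m-2$ alternatives. Let $s_k$ be $\varphi$ raised to the number of wrong comparisons between $a$ and these alternatives when $a$ is in slot $k$. Define $t_l$ in the same way for $b$. Consecutive terms of either sequence have ratio $\varphi^{\pm1}$. Putting $a$ and $b$ in slots $k\ne l$ has weight $s_kt_l$ or $\varphi s_kt_l$, and making them adjacent has total weight $(1+\varphi)\sum_is_it_i$.

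\smallskip\noindent{\bf Upper bound.} Let $d=|k-l|$. Each of the $d+1$ slots $i$ from $k$ to $l$ has $s_it_i\ge\varphi^ds_kt_l$. Therefore
$$s_kt_l\le\frac{\varphi^{-d}}{d+1}\sum_is_it_i.$$
Let $J_{ab}=m-|\pos_V(a)-\pos_V(b)|$. The event $J_{ab}=j$ means $d=m-1-j$, which holds for at most $2j$ choices of $(k,l)$. Averaging over the order of the others and using $j(m-j)\ge m/2$, we get
$$\Pr(J_{ab}=j\,|\,W)\le\frac{2j\varphi^{j+1-m}}{m-j}\,\alpha_{ab}\le4j^2\varphi^j\,\frac{\varphi^{-m}}m\,\alpha_{ab}\qquad(1\le j\le m-1).$$
Hence $\langle J_{ab}^3\rangle_W\le C\alpha_{ab}\varphi^{-m}/m$. By Jensen's inequality, $1/\alpha_{ab}\le C\langle J_{ab}^{-3}\rangle_W\,\varphi^{-m}/m$. In every vote exactly $j$ pairs have $J_{ab}=j$, so
$$\sum_{\{a,b\}}\frac1{\alpha_{ab}}\le\frac{C\varphi^{-m}}m\sum_{j\geq1}j^{-2}.$$
The first claim follows from Lemma~\ref{lem:adj}, the inequality $e^{-t}\le1/t$, and a union bound.

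\smallskip\noindent{\bf Lower bound.} Let $W$ be a linear order with $a$ first and $b$ last. Then $s_k=\varphi^k$ and $t_l=\varphi^{N-l}$, and the total weight is at least $s_0t_N=1$. So $\gamma_{ab}\le\sum_{l\le k}\varphi^{N+k-l}\le Cm\varphi^m$. Reversing $W_{ab}$ leaves no top alternative, and Lemma~\ref{lem:flip} gives the second claim.
\end{proof}

Thus $\Theta(\varphi^{-m}/m)$ votes are necessary and sufficient to recover every truth with probability $0.99$. The lower bound comes from a single pair in a special tournament. Next we show that in a typical tournament almost every pair is hard.

\section{Bayesian Risk under the Uniform Prior}

From now on $W$ is uniform on $\mb(\mc)$, and we define $x\ge0$ by
$$n=\varphi^{-x\sqrt m}.$$
If $Z(W)$ were constant, then the posterior would be a product over pairs, and $\fmaj$ would be a Bayesian estimator. In fact it is hardly better than guessing.

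\begin{thm}\label{thm:maj}
For any $m$ and $n$, $\rho(\fmaj)\ge1/2-C/\sqrt m$.
\end{thm}
\begin{proof}
Given $W_{-ab}$, let $p_\pm$ be the probability of $a\succ b$ in a vote when $W_{ab}=\pm1$. We have $p_-(1-p_+)=\varphi^2p_+(1-p_-)$. So for either value of $W_{ab}$,
$$p_+-p_-=(1-\varphi^2)\,p_+(1-p_-)\ge(1-\varphi^2)\,\gamma_{ab}/2.$$
Since $\E[p_+-p_-]=\E\langle W_{ab}V_{ab}\rangle_W$, (\ref{equ:vega}) gives $\E\gamma_{ab}\le C/\sqrt m$. By Markov's inequality, $\fmaj$ chooses the less likely orientation with probability at most $2\gamma_{ab}$. It therefore disagrees on $\{a,b\}$ with a fresh vote with probability at most $3\gamma_{ab}$. By (\ref{equ:vega}), that vote is wrong on $\{a,b\}$ with probability at least $1/2-C/\sqrt m$.
\end{proof}

To handle arbitrary rules, we study the effect of inserting an alternative. Let $U$ be a tournament over $N$ alternatives, let $V=[v_1\succ\cdots\succ v_N]$, and let $y\in{\mathbb R}^N$ be indexed by these alternatives. For $0\le k\le N$ and $\lambda>0$, define
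\begin{align*}
h_k(V,y)&=\sum_{j>k}y_{v_j}-\sum_{j\le k}y_{v_j},&R(V,y)&=\tfrac12\Big(\max_kh_k(V,y)-\min_kh_k(V,y)\Big),\\
F(U,y)&=\ln\Big\langle\sum_ke^{\beta h_k(V,y)}\Big\rangle_U,&G_\lambda(U,y)&=\tfrac1\lambda\ln\big\langle e^{\lambda R(V,y)}\big\rangle_U.
\end{align*}
Inserting an alternative with row $y$ into slot $k$ adds $h_k(V,y)$ to $H_U(V)$. In particular, $e^{F(W-a,W_a)}=Z(W)/Z(W-a)$. The number $R(V,y)$ is the largest absolute sum of $y$ over an interval of $V$. The following properties are immediate, and we will use them without comment.

$\bullet$ $F$ and $G_\lambda$ are convex in $y$. They are Lipschitz in the $\ell_1$ norm, with constants $\beta$ and $1$ respectively.

$\bullet$ $G_\lambda$ is non-decreasing in $\lambda$, $G_\lambda\ge\langle R\rangle_U\ge0$, and $G_\lambda(U,2y)=2G_{2\lambda}(U,y)$.

$\bullet$ Because $h_0=-h_N$, we have $|h_k|\le2R$ and $\sum_ke^{\beta h_k}\ge1$. Hence $0\le F\le\ln(N+1)+2\beta G_{2\beta}$.

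The next lemma is our main tool. Moving the expectation inside the logarithm would only give a bound of order $N$ for fixed $\lambda$. We instead simulate one strongly coupled alternative by a block of ordinary ones.

\begin{lemma}\label{lem:cavity}
Let $U$ be a uniform tournament over $N$ alternatives, and let $\xi\in\{\pm1\}^N$ be uniform and independent of $U$. For any $\lambda>0$, $\E G_\lambda(U,\xi)\le C(1+\lambda)\sqrt N$.
\end{lemma}
\begin{proof}
Since $R\le N$, we may assume $\lambda\le\sqrt N$. Let $K$ be the least odd integer with $K\ge3\lambda^2/\beta^2$, so that $K\le C(1+\lambda)^2\le CN$. Extend $U$ to a uniform tournament $U'$ by adding $K$ new alternatives. We bound $Y=\ln(Z(U')/Z(U))$ from both sides.

For an order $V'$ of all $N+K$ alternatives, let $\Delta$ be the part of $H_{U'}(V')$ that comes from pairs containing a new alternative. Then $\langle e^{-\beta\Delta}\rangle_{U'}=\frac{(N+K)!}{N!}e^{-Y}$. Jensen's inequality gives $Y\le K\ln(N+K)+\beta\langle\Delta\rangle_{U'}$. There are at most $K(N+K)$ such pairs, so (\ref{equ:vega}) gives $\E Y\le CK\sqrt N$.

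For the other side, keep only the orders in which the new alternatives are consecutive and appear in one fixed order. Let $y\in{\mathbb R}^N$ be the sum of their rows, restricted to the old alternatives. The pairs inside the block contribute a term that is the same for all these orders and has mean zero. So $\E Y\ge\E F(U,y)$.

Let $\xi$ be the vector of signs of $y$. It is uniform and independent of $U$. Moreover $\E[y\,|\,\xi,U]=\mu\xi$, where $\mu$ is the mean absolute value of a sum of $K$ uniform signs. That sum has second moment $K$ and fourth moment at most $3K^2$, so $\mu\ge\sqrt{K/3}$ by H\"older's inequality. Jensen's inequality gives $\E F(U,\mu\xi)\le\E F(U,y)\le CK\sqrt N$. By the Cauchy--Schwarz inequality,
$$\beta\mu\,G_{\beta\mu}(U,\xi)\le\tfrac12F(U,\mu\xi)+\tfrac12F(U,-\mu\xi).$$
Hence $\E G_{\beta\mu}(U,\xi)\le C\sqrt{KN}$. As $\beta\mu\ge\lambda$, this proves the lemma.
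\end{proof}

\begin{thm}\label{thm:weak}
For any $m$ and $n$,
$$\rho^*\ge\frac12-C\sqrt{\frac{\ln(nm)}{\sqrt m}}.$$
Conversely, for any fixed $0<x_0\le1/2$ and all sufficiently large $m$, if $x\ge x_0$, then $\rho(\fadj)\le\frac12-\frac{x_0^2}{C\ln(1/x_0)}$.
\end{thm}
\begin{proof}
{\bf Lower bound.} We may assume $\ln(nm)\le\sqrt m$. Let $\eta=1/(nm^3)$. Given $W$, let $I_a$ be the smallest interval that contains every position taken by $a$ with probability at least $\eta$. Let $d_a$ be the difference between its endpoints. We first show that this interval is short on average.

\begin{lemma}\label{lem:local}
$\E d_a\le Cm^{3/4}\sqrt{\ln(nm)}$.
\end{lemma}
\begin{proof}
Let $N=m-1$, $U=W-a$, and $\xi=W_a$, and write $F(y)$ for $F(U,y)$. Let $\theta=\sqrt{\ln(nm)}/m^{3/4}$, so that $N\theta^2\le1$, and let $t=\theta/(1+\theta)\ge\theta/2$. We have
$$F(\xi\pm t\one)-F(\xi)=\ln\big\langle e^{\pm\beta t(m+1-2\,\pos_V(a))}\big\rangle_W.$$
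Keeping only the appropriate endpoint of $I_a$ in each of the two expectations gives
\begin{equation}\label{equ:tilt}
2\beta t\,d_a\le2\ln(1/\eta)+F(\xi+t\one)+F(\xi-t\one)-2F(\xi).
\end{equation}

We compare these shifted rows with rows of tournaments. Let $\xi^\pm$ be obtained from $\xi$ by resetting each coordinate to $\pm1$ independently with probability $\theta$. Then $\E[\xi^\pm|\xi]=(1-\theta)\xi\pm\theta\one$, and so
$$\xi\pm t\one=(1-t)\,\E[\xi^\pm|\xi]+t\cdot2\xi.$$
By convexity, $F\ge0$, and Lemma~\ref{lem:cavity},
\begin{equation}\label{equ:reset}
\E F(\xi\pm t\one)\le\E F(\xi^\pm)+t\,\E F(2\xi)\le\E F(\xi^\pm)+C\theta\sqrt m.
\end{equation}

The density of $\xi^\pm$ with respect to the uniform distribution is $\Lambda_\pm(\xi)=\prod_c(1\pm\theta\xi_c)$. The function $\Lambda=\Lambda_++\Lambda_--2$ has mean zero, and
$$\E\Lambda^2=2(1+\theta^2)^N+2(1-\theta^2)^N-4\le4(\cosh(N\theta^2)-1)\le4N^2\theta^4.$$
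Given $U$, the variance of $F(\xi)$ is at most $\beta^2N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{equ:second}
\E F(\xi^+)+\E F(\xi^-)-2\E F(\xi)=\E[\Lambda(\xi)F(\xi)]\le2\beta N^{3/2}\theta^2.
\end{equation}
Together, (\ref{equ:tilt})--(\ref{equ:second}) give $\E d_a\le C(\ln(nm)/\theta+m^{3/2}\theta+\sqrt m)$, which is the claimed bound.
\end{proof}

A vote places $a$ outside $I_a$ with probability at most $m\eta$. So if $I_a$ and $I_b$ are disjoint, then $\gamma_{ab}\le2m\eta$ and $\delta_{ab}\le C/m^2$.

Since $m^2\eta<1$, some order $V$ places every alternative in its own interval. If $I_a$ meets $I_b$ and $d_b\le d_a$, then $|\pos_V(a)-\pos_V(b)|\le2d_a$. Therefore at most $4\sum_ad_a$ pairs have intersecting intervals. By symmetry, $\E\delta_{ab}\le C/m^2+C\,\E d_a/m$. By Lemma~\ref{lem:flip} with $g=f(P)_{ab}$, any rule $f$ is wrong on $\{a,b\}$ with probability at least $(1-\E\delta_{ab})/2$. The lower bound now follows from Lemma~\ref{lem:local}.

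\smallskip\noindent{\bf Upper bound.} Let $d=\lfloor\sigma m\rfloor$, where $\sigma=x_0^2/(C_0\ln(1/x_0))$ and $C_0$ is a large constant. Let $M$ be the maximum of $H_{W|_S}(V)$ over all $S\subseteq\mc$ with $|S|\le d$ and all $V\in\ml(S)$. There are at most $(em/d)^d$ such sets. Applying (\ref{equ:vega}) and bounded differences to each of them gives
$$\E M\le Cd^{3/2}\sqrt{\ln(em/d)}.$$

Fix $W$. For an ordered pair $(a,b)$, let $E_{ab}$ be the event that $1\le\pos_V(b)-\pos_V(a)\le d$, and let $q_{ab}$ be its probability. On this event, moving $a$ down until it is just above $b$ multiplies the probability of the vote by $\varphi^{D_{ab}}$, where $D_{ab}=\sum_{c:\,a\succ_Vc\succ_Vb}W_{ac}$. The move is at most $m$-to-one, so $m\alpha_{ab}\ge\langle1_{E_{ab}}\varphi^{D_{ab}}\rangle_W$. By Jensen's inequality conditional on $E_{ab}$,
$$q_{ab}\ln(1/\alpha_{ab})\le q_{ab}\ln(m/q_{ab})+2\beta\langle1_{E_{ab}}D_{ab}\rangle_W.$$
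For fixed $b$ and $V$, the sum $\sum_a1_{E_{ab}}D_{ab}$ equals $H_{W|_S}(V|_S)$, where $S$ is the set of the at most $d$ alternatives $a$ for which $E_{ab}$ holds. Hence
$$\sum_{(a,b)}q_{ab}\ln(1/\alpha_{ab})\le m^2\ln m+2\beta mM.$$
We also have $\sum_{(a,b)}q_{ab}=\sum_{j=1}^d(m-j)\ge md/2$ and $q_{ab}+q_{ba}\le1$. So the number of pairs with $\alpha_{ab}\ge1/n$ is at least $md/2-(m^2\ln m+2\beta mM)/\ln n$. As $\ln n\ge2\beta x_0\sqrt m$, its expectation is at least
$$md\Big(\tfrac12-o(1)-C\sqrt{\sigma\ln(e/\sigma)}/x_0\Big)\ge md/4$$
when $C_0$ and $m$ are large enough. By Lemma~\ref{lem:adj}, these pairs have error probability at most $e^{-\kappa}/2$, and all other pairs have error probability at most $1/2$. Thus $\rho(\fadj)\le1/2-\sigma/C$.
\end{proof}

In particular, with polynomially many votes, no rule is right on more than a $\frac12+O(m^{-1/4}\sqrt{\ln m})$ fraction of the pairs in expectation.

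\section{Asymptotic Comparisons}

In this section, we compare adjacent majority with the best possible rule once there are enough votes to learn most pairs. We show that they have the same error exponent and the same threshold for exact recovery.

\begin{thm}\label{thm:sharp}
Let $m\ra\infty$ and $n=\varphi^{-x\sqrt m}$ with $x\ra\infty$. Then a.a.s.
$$L(W,\fadj(P))\le e^{-(1-o(1))x^2}.$$
If in addition $x\le(1-\epsilon)\sqrt{2\ln m}$ for a fixed $0<\epsilon<1$, then for any rule $f$, a.a.s.
$$L(W,f(P))\ge e^{-(1+o(1))x^2}.$$
\end{thm}

The exponent has a simple source. A pair can be hard only if both of its alternatives are costly to move, and the fraction of such alternatives is about $e^{-x^2/2}$.

\begin{proof}
{\bf Upper bound.} For each alternative $a$, let
$$T_a=\frac1{2\beta}\ln\big\langle e^{\beta\max_kh_k(V,W_a)}\big\rangle_{W-a}-\frac1{2\beta}\ln\big\langle e^{\beta\min_kh_k(V,W_a)}\big\rangle_{W-a}.$$
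Every order of $\mc-\{a\}$ has $m$ slots, at least one of which is next to $b$. Therefore
\begin{equation}\label{equ:T}
\alpha_{ab}\ge\varphi^{T_a}/m\qquad\text{for all }b\ne a.
\end{equation}
Each of the two terms of $T_a$ is at most $G_{2\beta}(W-a,W_a)$, the second by Jensen's inequality. Flipping one entry of $W_a$ changes each term by at most $1$, and so changes $T_a$ by at most $2$.

Let $\lambda=\sqrt x$, and take $m$ large enough that $\lambda\ge4\beta$. For a tournament $U$, let $\Gamma(U)=\E_\xi G_\lambda(U,\xi)$, where $\xi$ is a uniform sign vector. Then $\E[T_a|W-a]\le2\Gamma(W-a)$. Lemma~\ref{lem:cavity} bounds $\Gamma(W-a)$ only in expectation, which is too weak for a union bound over $a$. The following lemma compares all these quantities with the single quantity $\Gamma(W)$.

\begin{lemma}\label{lem:transfer}
If $G_\lambda(W-a,W_a)\le\Gamma(W-a)+x\sqrt m$, then $\Gamma(W-a)\le2\Gamma(W)+C\sqrt{xm}$.
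\end{lemma}
\begin{proof}
Let $F_a=F(W-a,W_a)$. If we draw a vote given $W$ and delete $a$, then we obtain the order $V$ with probability
$$\Pr(V|W-a)\,e^{-F_a}\sum_ke^{\beta h_k(V,W_a)}\ge e^{-F_a}\Pr(V|W-a).$$
Deleting $a$ from an order and from a sign vector increases $R$ by at most $1$. Hence $\Gamma(W-a)\le\Gamma(W)+1+F_a/\lambda$. By assumption, $F_a\le\ln m+2\beta\,\Gamma(W-a)+2\beta x\sqrt m$. The claim follows because $2\beta/\lambda\le1/2$.
\end{proof}

Call $a$ {\em good} if it satisfies the assumption of Lemma~\ref{lem:transfer} and
$$T_a\le\E[T_a|W-a]+(x-x^{4/5})\sqrt m.$$
By bounded differences applied to the row $W_a$, it fails to be good with probability at most $r=2e^{-(x-x^{4/5})^2/2}$. By Markov's inequality and Lemma~\ref{lem:cavity}, a.a.s.\ all but at most $xrm$ alternatives are good and $\Gamma(W)\le x^{3/4}\sqrt m$.

Fix such a $W$. For large $m$, Lemma~\ref{lem:transfer} shows that every good $a$ has
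$$T_a\le(x-x^{4/5}+Cx^{3/4})\sqrt m\le(x-1)\sqrt m.$$
By (\ref{equ:T}), $n\alpha_{ab}\ge\varphi^{-\sqrt m}/m$ for all $b\neq a$. By Lemma~\ref{lem:adj} and a union bound, a.a.s.\ $\fadj$ is right on every pair that contains a good alternative. The loss is then at most $(xr)^2=e^{-(1-o(1))x^2}$.

\smallskip\noindent{\bf Lower bound.} Fix $A\subseteq\mc$ with $|A|=\lfloor m/x\rfloor$, and let $B=\mc-A$. For $a\in A$, let $s_a=\sum_{c\in B}W_{ac}$. These sums are independent. Let $u=(x+\sqrt x)\sqrt m$, and define
$$A^\pm=\{a\in A:u\le\pm s_a\le u+\sqrt m\},\qquad Q=A^+\times A^-.$$
By Stirling's formula, $p=\Pr(a\in A^+)=\Pr(a\in A^-)=e^{-(1+o(1))x^2/2}$. The assumption on $x$ gives $|A|p\ra\infty$, so a.a.s.
\begin{equation}\label{equ:Q}
|Q|=(1+o(1))|A|^2p^2=m^2e^{-(1+o(1))x^2}.
\end{equation}
We show that the votes say almost nothing about the pairs in $Q$.

\begin{lemma}\label{lem:frozen}
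For distinct $a,b\in A$, $\E[\delta_{ab}\mid(a,b)\in Q]=o(1)$.
\end{lemma}
\begin{proof}
Condition on $(a,b)\in Q$ throughout. Let $N=m-2$, $U=W-a-b$, and $\theta=u/N$, which is less than $1$ for large $m$. Let $y$ and $y'$ be the rows of $a$ and $b$, restricted to $\mc-\{a,b\}$. The tournament $U$ is still uniform and independent of $(y,y')$. Let
$$z=y-\theta\one,\qquad z'=y'+\theta\one,\qquad \Psi=G_{4\beta}(U,z)+G_{4\beta}(U,z').$$

We first show that $\E\Psi\le C\sqrt m$. Let $\tilde y$ be a vector of independent signs with mean $\theta$, and let $A'=A-\{a,b\}$. The distributions of $y$ and $\tilde y$ are both invariant under permutations within $B$ and within $A'$. We couple them, independently of $U$, as follows. Draw the sums of each vector over the two blocks. Then, in each block, put the $+1$ entries of both vectors at the start of one common uniformly random ordering. This gives
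$$\|y-\tilde y\|_1=\Big|\sum_{c\in B}(y_c-\tilde y_c)\Big|+\Big|\sum_{c\in A'}(y_c-\tilde y_c)\Big|.$$
We have $u-\theta|B|=\theta|A'|\le C\sqrt m$. So both sums over $B$ are within $C\sqrt m$ of $u$ in expected absolute value, and both sums over $A'$ are within $C\sqrt m$ of $0$. Hence $\E\|y-\tilde y\|_1\le C\sqrt m$.

The coordinates of $\zeta=\tilde y-\theta\one$ are independent, have mean zero, and lie in $[-2,2]$. Given $\zeta$, draw independent signs $\xi_c$ with means $\zeta_c/2$. Then $\xi$ is uniform and $\E[2\xi|\zeta]=\zeta$. By convexity and Lemma~\ref{lem:cavity},
$$\E G_{4\beta}(U,z)\le\E\|y-\tilde y\|_1+\E G_{4\beta}(U,2\xi)\le C\sqrt m.$$
The same argument applies to $-z'$, and $G_{4\beta}$ is even. This proves $\E\Psi\le C\sqrt m$.

Now insert $a$ and $b$ into slots $k$ and $l$ of an order $V$ of $\mc-\{a,b\}$. This adds
$$2\theta(l-k)+h_k(V,z)+h_l(V,z')\pm1$$
to $H_U(V)$. A vote with $b\succ a$ has $l\le k$. By $|h_k|\le2R$ and the Cauchy--Schwarz inequality, these votes contribute at most $m^2e^{\beta+2\beta\Psi}Z(U)$ to $Z(W)$. By Jensen's inequality, the votes with $k=0$ and $l=N$ contribute at least $e^{2\beta u-\beta-2\beta\Psi}Z(U)$. Therefore
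$$n\gamma_{ab}\le nm^2\varphi^{u-1-2\Psi}=m^2\varphi^{\sqrt{xm}-1-2\Psi}.$$
By Markov's inequality, $\Psi\le\sqrt{xm}/4$ with probability $1-o(1)$, and in that case the right-hand side is $o(1)$. Since $\delta_{ab}\le1$, the lemma follows.
\end{proof}

Let $X=\sum_{(a,b)\in Q}W_{ab}f(P)_{ab}$, so that $f$ is wrong on $(|Q|-X)/2$ pairs of $Q$. Let $\mf$ denote the comparisons between $A$ and $B$. They determine $Q$ and include no pair of $Q$. We expand $X^2$, and apply Lemma~\ref{lem:flip} to the cross term of distinct pairs $(a,b)$ and $(a',b')$ with $g=f(P)_{ab}f(P)_{a'b'}W_{a'b'}$. This gives
$$\E[X^2|\mf]\le|Q|+|Q|\sum_{(a,b)\in Q}\E[\delta_{ab}|\mf].$$
By Lemma~\ref{lem:frozen}, the last sum has expectation $o(|A|^2p^2)$. By (\ref{equ:Q}) and Markov's inequality, a.a.s.\ $\E[X^2|\mf]=o(|Q|^2)$, and hence a.a.s.\ $X=o(|Q|)$. So $f$ is wrong on $(1/2-o(1))|Q|$ pairs, and (\ref{equ:Q}) gives the lower bound.
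\end{proof}

Theorems~\ref{thm:weak} and~\ref{thm:sharp} together locate the three thresholds stated in the introduction.

\begin{cor}\label{cor:main}
Let $m\ra\infty$ with $n=n(m)$, and fix $0<\epsilon<1$.
\begin{enumerate}
\item[(1)] $\rho^*\ra1/2$ if and only if $(\ln n)/\sqrt m\ra0$.
\item[(2)] $\rho^*\ra0$ if and only if $(\ln n)/\sqrt m\ra\infty$, and in this case $\rho(\fadj)\ra0$.
\item[(3)] If $n\ge\varphi^{-(1+\epsilon)\sqrt{2m\ln m}}$, then a.a.s.\ $\fadj(P)=W$. If $n\le\varphi^{-(1-\epsilon)\sqrt{2m\ln m}}$, then for any rule $f$, a.a.s.\ $f(P)\ne W$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (1) follows from Theorem~\ref{thm:weak}.

For (2), if $x\ra\infty$, then $\rho(\fadj)\ra0$ by Theorem~\ref{thm:sharp}. Suppose that $\rho^*\ra0$ along a subsequence on which $x$ is bounded. We add votes so that $x\ra\infty$, slowly enough that $x\le\sqrt{\ln m}$ and the original risk is at most $e^{-2x^2}$. Adding votes cannot increase $\rho^*$, so this contradicts the lower bound of Theorem~\ref{thm:sharp}.

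For (3), if $x\ge(1+\epsilon)\sqrt{2\ln m}$, then the upper bound of Theorem~\ref{thm:sharp} is less than $1/\binom m2$, so the loss is zero. In the other case we may add votes, which $f$ ignores, until $n=\lfloor\varphi^{-(1-\epsilon)\sqrt{2m\ln m}}\rfloor$. The lower bound then shows that the loss is a.a.s.\ positive.
\end{proof}

\section{Conclusions}

Requiring transitive votes leaves a cyclic truth identifiable and leaves its top alternative easy to find. However, it raises the number of votes needed to learn most of a typical truth from a constant to $e^{\Theta(\sqrt m)}$.

Several questions remain open. For fixed $x$, we do not know whether $\rho^*$ converges as $m\ra\infty$. For small fixed $x$, Theorem~\ref{thm:weak} only places the advantage over guessing between the orders $x^2/\ln(1/x)$ and $\sqrt x$. All our bounds are for fixed $\varphi$. Because the thresholds fall as $\varphi$ grows, while votes carry no information at $\varphi=1$, it would be interesting to find the dispersion $\varphi(m)$ at which a cyclic truth is learned fastest.

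\begin{thebibliography}{99}
\small
\bibitem{ASS} M.~Aizenman, R.~Sims, and S.~L.~Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. {\em Physical Review B}, 68:214403, 2003.
\bibitem{AW} M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. {\em Communications in Mathematical Physics}, 130:489--528, 1990.
\bibitem{APX} H.~Azari Soufiani, D.~C.~Parkes, and L.~Xia. A statistical decision-theoretic framework for social choice. In {\em Proc.\ NIPS}, 2014. arXiv:1410.7856.
\bibitem{Smith} B.~Babington Smith. Discussion of Professor Ross's paper. {\em Journal of the Royal Statistical Society B}, 12, 1950.
\bibitem{Besag} J.~Besag. Statistical analysis of non-lattice data. {\em The Statistician}, 24:179--195, 1975.
\bibitem{CM} G.~T.~Cantwell and C.~Moore. Belief propagation for permutations, rankings, and partial orders. arXiv:2110.00513, 2021.
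\bibitem{CPS} I.~Caragiannis, A.~D.~Procaccia, and N.~Shah. When do noisy votes reveal the truth? In {\em Proc.\ EC}, 2013.
\bibitem{CK} G.~Chandrasekaran and A.~Klivans. Learning the Sherrington--Kirkpatrick model even at low temperature. arXiv:2411.11174, 2024.
\bibitem{Condorcet} Marquis de Condorcet. {\em Essai sur l'application de l'analyse \`a la probabilit\'e des d\'ecisions rendues \`a la pluralit\'e des voix}. Paris, 1785.
\bibitem{ES} E.~Elkind and N.~Shah. Electing the most probable without eliminating the irrational: Voting over intransitive domains. In {\em Proc.\ UAI}, 2014.
\bibitem{Vega} W.~Fernandez de la Vega. On the maximum cardinality of a consistent set of arcs in a random tournament. {\em Journal of Combinatorial Theory B}, 35:328--332, 1983.
\bibitem{GM} J.~Gaitonde and E.~Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. arXiv:2311.09197, 2023.
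\bibitem{HSY} D.~Huang, J.~Sun, and P.~Yang. Prompt perturbation for reliable LLM evaluation over comparison graphs. arXiv:2606.17634, 2026.
\bibitem{KSY} D.~Kunisky, D.~A.~Spielman, and X.~Yu. Inference of rankings planted in random tournaments. arXiv:2407.16597, 2024.
\bibitem{Mallows} C.~L.~Mallows. Non-null ranking models. I. {\em Biometrika}, 44:114--130, 1957.
\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{Mukherjee} S.~Mukherjee. Estimation in exponential families on permutations. {\em Annals of Statistics}, 44:853--875, 2016.
\bibitem{Xia} L.~Xia. Bayesian estimators as voting rules. In {\em Proc.\ UAI}, 2016.
\bibitem{Young} H.~P.~Young. Condorcet's theory of voting. {\em American Political Science Review}, 82:1231--1244, 1988.
\bibitem{Yu} B.~Yu. Assouad, Fano, and Le Cam. In {\em Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.
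\end{thebibliography}

\end{document}
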